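\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal A}
\newcommand{\jj}{^{(j)}}
\newcommand{\TOP}{\operatorname{TOP}_{2J}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\Overall}{\texttt{OverallSolver}}
\newcommand{\Solve}{\texttt{Solve}}

\title{A Short Primal Proof of the Approximation Guarantee\\ for Dual-Mode Content Platforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the assortment and procurement problem of Iyengar, Ma, and Sethuraman, in which a platform with a fixed subscription price and ad load serves users who follow a multinomial logit model. Their main theorem bounds the optimality gap of a grid-and-bisection algorithm, assuming positive content utilities, bounded ad-tolerance densities, and positive optimal profit. We give a short, self-contained proof for the same algorithm, with the same assumptions and constants. The proof compares an arbitrary policy with the algorithm's output by averaging between two points. It uses neither a normal form for optimal policies nor linear programming duality. One more average shows that the theorem's Lipschitz term can be replaced by an explicit constant, computed with one assortment optimization per user type. We also give short proofs of their asymptotic optimality and NP-hardness theorems.
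\end{abstract}

\tableofcontents

\section{Introduction}

A platform that earns money from both advertising and subscriptions cannot plan the two offers separately. What it displays in one mode changes who selects the other, and the resulting consumption determines which content is cheaper to buy than to rent. \citet{IMS}, henceforth IMS, model these decisions for a fixed price and ad load under multinomial logit (MNL) choice. They prove that profit maximization is NP-hard and propose an algorithm, \Overall. For each user type, it scans a grid of $K$ click-to-utility ratios and approximately solves two linear programs at each grid point.

Their main result, Theorem~4.3, bounds the profit that this algorithm loses. Their Theorem~4.4 deduces a relative error of $O(1/K+1/N)$ when user masses are multiplied by $N$, the other data are fixed, and content is bought by a threshold rule.

The original proof studies the optimal solutions of several intermediate problems. It puts an optimal policy in normal form, dualizes each linear program, and locates and tracks a dual minimizer. To obtain a Lipschitz constant for the grid error, it also differentiates the basic solutions of a parametric program. We show that none of this structure is needed: one can start from an arbitrary policy and reach the algorithm's output through a few averaging inequalities.

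\subsection{Contributions}

All results are under the regularity conditions of IMS (Assumption~\ref{as:reg}). Our three theorems carry the same numbers as theirs.

\begin{enumerate}
\item \textbf{A short proof of the main guarantee (Theorem~\ref{thm:main}).}
Two observations do the work. First, a type's relaxed profit is affine in the share of its users who watch ads. It is therefore bounded by its values at two extreme shares, both covered by the algorithm's family of linear programs. Second, each end of the bisection interval comes with an assortment whose Lagrangian value is at least the value of any feasible point. Averaging the two inequalities bounds the error.

\item \textbf{A grid bound without a Lipschitz hypothesis (Lemma~\ref{lem:round}).}
The Lipschitz constant of IMS involves the smallest nonzero separation between the ratios of two assortments. They evaluate it by enumeration or bound it under a rationality assumption. We round a ratio toward the \emph{farther} end of its range and restore feasibility by mixing in one singleton. No separation parameter appears.

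\item \textbf{Short proofs of the companion results (Theorems~\ref{thm:hard} and~\ref{thm:scale}).}
We apply the main bound directly to the scaled market, so there is no need to couple two runs of the algorithm. We obtain hardness in one step from vertex cover.
\end{enumerate}

Table~\ref{tab:compare} shows what each of our lemmas replaces. We invoke no result of IMS.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Step & Lemmas in IMS & Here & Argument here\\
\midrule
Mode choice & 4.1, 4.2, C.4 & \ref{lem:share} & an affine function peaks at an endpoint\\
Bisection & C.5, C.6, C.8--C.12 & \ref{lem:solve} & average two inequalities\\
Procurement & C.1, C.2 & \ref{lem:proc} & theirs, condensed\\
Explicit grid constant & C.13, C.14 & \ref{lem:round} & mix in one singleton\\
Boundary programs & D.1, D.2 & \ref{lem:sweep} & one line sweep for all cases\\
\bottomrule
\end{tabular}
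\caption{The two proofs. Lemma~\ref{lem:round} is not needed for the theorems as IMS state them.}
\label{tab:compare}
\end{table}

\subsection{Structure of the paper}

Section~\ref{sec:related} records the sources of our ideas, and Section~\ref{sec:model} recalls the model. Section~\ref{sec:approach} states the two key lemmas and the guarantees. Section~\ref{sec:num} evaluates the new constant on an example, and Section~\ref{sec:concl} concludes. The appendices contain the algorithm and all proofs.

\section{Related work}
\label{sec:related}

\paragraph{Dual-mode platforms.}
The model, the algorithm, and the three theorems are due to IMS, apart from option~(ii) in Theorems~\ref{thm:main} and~\ref{thm:scale}. We know of no other proof of these theorems. We retain their procurement estimates, their device of diluting a subscription offer with the empty assortment, their treatment of an ad offer with zero utility, and their description of the assortments that maximize utility. An expansion of profit in the ad share occurs within the case analysis of their Lemma~4.1. Here it replaces that case analysis.

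\paragraph{Lagrangian bisection.}
\citet{MFP} study bisection on a scalar multiplier for nonconvex problems. Mixing the two solutions that bracket the multiplier is the familiar bipoint idea of \citet{JV}; see also \citet{KST}. Our invariant~\eqref{eq:inv} is the primal form of an invariant in Lemma~C.6 of IMS. With the bipoint average it suffices, and the accompanying dual analysis can be dropped.

\paragraph{Restoring feasibility.}
Moving a nearly feasible point toward a point with slack is a classical way to prove error bounds \citep{Rob,Ber}. Lemma~\ref{lem:round} applies this idea, with the rounding direction chosen to keep the slack large. IMS use similar weights in their Lemma~C.4 to show that every ratio is attainable.

\paragraph{Assortment optimization.}
Lemma~\ref{lem:sweep} is the line sweep of \citet{RSS}, based on the usual linearization of a ratio objective \citep{Meg}. We include its proof so that the boundary routines are covered. Randomized MNL assortments under other side constraints are treated by \citet{EFT} and \citet{DLL}, whose compact formulations we do not need.

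\paragraph{Hardness.}
IMS reduce from a problem of \citet{QADW} by way of prize-collecting fractional set cover. Our instance is essentially the composition of those constructions. We only shorten its analysis.

\section{Model}
\label{sec:model}

There are $L$ content families and $J$ user types. Type $j$ has mass $\lambda\jj>0$, ad revenue rate $r\jj\ge0$, and a positive random ad tolerance with distribution function $F\jj$. Write $\Lambda=\sum_j\lambda\jj$ and $\bar F\jj=1-F\jj$. The price $p\ge0$ and the ad load $\sigma\ge0$ are fixed.

\paragraph{Content offerings.}
Fix $\kappa\in[L]$ and let $\cA=\{A\subseteq[L]:|A|\le\kappa\}$. An \emph{offer} is an element of the set $\Delta$ of distributions on $\cA$. We identify an assortment, including $\emptyset$, with its point mass. Given attractions $\alpha\jj_\ell\ge0$ and utilities $u\jj_\ell\ge0$, the flow into family $\ell$, the click probability, and the utility of an offer $y$ are
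\[
f\jj_\ell(y)=\sum_{A\ni\ell}\frac{y_A\,\alpha\jj_\ell}{1+\sum_{i\in A}\alpha\jj_i},
\qquad
x\jj(y)=\sum_\ell f\jj_\ell(y)\le1,
\qquad
u\jj(y)=\sum_\ell u\jj_\ell f\jj_\ell(y).
\]
All three are linear in $y$ and vanish at $\emptyset$. A \emph{policy} $\bm y$ gives each type an ad offer $y^{(a,j)}$ and a subscription offer $y^{(s,j)}$. We abbreviate $f_\ell^{(m,j)}=f\jj_\ell(y^{(m,j)})$ for $m\in\{a,s\}$, and we drop $j$ when the type is fixed.

\paragraph{Mode choice.}
Given an ad offer $y$ and a subscription offer $z$, the shares of a type that select the two modes are
\begin{equation}\label{eq:shares}
P^a(y,z)=\bar F\!\left(\frac{\sigma x(y)}{u(y)-(u(z)-p)_+}\right),
\qquad
P^s(y,z)=\bigl(1-P^a(y,z)\bigr)\ind{u(z)\ge p},
\end{equation}
where $P^a=0$ if the denominator is not positive.

\paragraph{Procurement and profit.}
Buying family $\ell$ costs $\eta_\ell M_\ell$ and renting it costs $\gamma_\ell Q_\ell$, where $\eta_\ell,\gamma_\ell\ge0$ and
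\[
M_\ell=\max_{m,j}f_\ell^{(m,j)},
\qquad
Q_\ell=\sum_{m,j}\lambda\jj P^{(m,j)}f_\ell^{(m,j)}.
\]
If the families in $S\subseteq[L]$ are bought, the profit is
\begin{equation}\label{eq:profit}
R(S,\bm y)=\sum_j\lambda\jj\Bigl(r\jj\sigma\,x\jj(y^{(a,j)})P^{(a,j)}+pP^{(s,j)}\Bigr)
-\sum_{\ell\in S}\eta_\ell M_\ell-\sum_{\ell\notin S}\gamma_\ell Q_\ell .
\end{equation}
Let $R(\bm y)=\max_S R(S,\bm y)$ and $R^\star=\sup_{\bm y}R(\bm y)$. The following conditions of IMS are in force throughout.

\begin{assumption}\label{as:reg}
(a) Each type $j$ has a family with $\alpha\jj_\ell>0$, and every such family has $u\jj_\ell>0$.
(b) $R^\star>0$.
(c) Each $F\jj$ has a density bounded by a constant $W_F\jj$.
\end{assumption}

\begin{theorem}[IMS]\label{thm:hard}
Given a rational instance satisfying Assumption~\ref{as:reg} and a rational number $b$, it is NP-hard to decide whether some policy has $R(\bm y)\ge b$. This holds even for $\kappa=1$ and $(\sigma,p)=(3,1)$.
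\end{theorem}

The proof is in Appendix~\ref{app:hard}.

\section{Our approach}
\label{sec:approach}

Fix a buy set $S$ and an integer $K\ge2$. Let $\mathcal B_S$ be the set of weights $\beta_\ell^{(m,j)}\ge0$, $\ell\in S$, with $\sum_{m,j}\beta_\ell^{(m,j)}=1$ for each $\ell$, and fix $\bm\beta\in\mathcal B_S$. The relaxed profit $G(\bm y)$ is~\eqref{eq:profit} with $M_\ell$ replaced by
$\bar M_\ell=\sum_{m,j}\beta_\ell^{(m,j)}f_\ell^{(m,j)}$.
It is a sum of one term $G\jj$ per type.

\paragraph{The ad share as a free variable.}
For a fixed type, put
\[
\rho(y)=\sum_{\ell\notin S}\gamma_\ell f_\ell(y),
\qquad
c^m(y)=\sum_{\ell\in S}\eta_\ell\beta_\ell^{(m,j)}f_\ell(y),
\]
\[
a(y)=\lambda\bigl(r\sigma x(y)-\rho(y)\bigr),
\qquad
s(z)=\lambda\bigl(p-\rho(z)\bigr)\ind{u(z)\ge p}.
\]
All of these vanish at $\emptyset$, even when $p=0$. For any $P\in[0,1]$, define
\begin{equation}\label{eq:H}
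H(P;y,z)=\bigl[Pa(y)-c^a(y)\bigr]+\bigl[(1-P)s(z)-c^s(z)\bigr].
\end{equation}
Then $G\jj(y,z)=H(P^a(y,z);y,z)$.

\paragraph{Ratios.}
Let $I=[t_{\min},t_{\max}]$ be the smallest interval containing $1/u_\ell$ for all $\ell$ with $\alpha_\ell>0$, and let $|I|$ be its length. For $t\in I$, set
\[
Y_t=\{y\in\Delta:x(y)=tu(y)\},\qquad P_t=\bar F(\sigma t).
\]
Since $t_{\min}u(y)\le x(y)\le t_{\max}u(y)$, every offer lies in some $Y_t$, and an offer with zero utility has zero flows. Also set $Y_\infty=\{\emptyset\}$, $P_\infty=0$, and $Z=\{z\in\Delta:u(z)=p\}\cup\{\emptyset\}$. Define
\[
g(t)=\max_{y\in Y_t,\ z\in Z}H(P_t;y,z),\qquad t\in I\cup\{\infty\}.
\]
The two brackets in~\eqref{eq:H} are maximized separately, so $g$ is the function that IMS denote by $G\jj(S,\bm\beta,t)$. Our first lemma relates it to the relaxed profit.

\begin{lemma}\label{lem:share}
(a) For all offers $y,z$, there is a $t\in I\cup\{\infty\}$ with $G\jj(y,z)\le g(t)$.

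(b) If $t\in I\cup\{\infty\}$, $(y,z)\in Y_t\times Z$, and $s(z)\ge0$, then $G\jj(y,z)\ge H(P_t;y,z)$.
\end{lemma}

\paragraph{The algorithm.}
Let $T=\{t_{\min}+i|I|/(K-1):i=0,\dots,K-1\}$. For each type and each $t\in T\cup\{\infty\}$, \Overall\ computes a pair $(y_t,z_t)$ as specified in Appendix~\ref{app:alg}. It gives the type the pair with the largest $H(P_t;y_t,z_t)$. We call the resulting policy $\hat{\bm y}$.

Let $U=\max_{A\in\cA}u(A)$, $\gamma_{\max}=\max_\ell\gamma_\ell$, and $\eta_{\max}=\max_\ell\eta_\ell$. The error constants of IMS are
\begin{align*}
\Phi^a&=\lambda(r\sigma+\gamma_{\max})+\eta_{\max},&
D^a&=1+t_{\max}U,&
\Gamma^a&=\Phi^aD^a,\\
\Phi^s&=\lambda\gamma_{\max}+\eta_{\max},&
D^s&=U,&
\Gamma^s&=\Phi^sD^s\,\ind{0<p<U}.
\end{align*}
We write $\Gamma=\Gamma^a+\Gamma^s$.

\begin{lemma}\label{lem:solve}
For every $t\in T\cup\{\infty\}$, we have $(y_t,z_t)\in Y_t\times Z$, $s(z_t)\ge0$, and
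\[
H(P_t;y_t,z_t)\ge g(t)-\frac{\Gamma}{K-1}.
\]
\end{lemma}

\paragraph{Performance guarantees.}
Let $\TOP(\bm v)$ be the sum of the $\min\{2J,L\}$ largest entries of $\bm v\in\mathbb R_+^L$. Define
\[
w_\ell=\begin{cases}\eta_\ell,&\ell\in S,\\(\gamma_\ell\Lambda-\eta_\ell)_+,&\ell\notin S,\end{cases}
\qquad
q_\ell=\begin{cases}\eta_\ell\bigl(1-\min_{m,j}\beta_\ell^{(m,j)}\bigr),&\ell\in S,\\0,&\ell\notin S.\end{cases}
\]
For each type, choose singletons $A_{\min}$ and $A_{\max}$ of positive attraction whose ratios $x/u$ are $t_{\min}$ and $t_{\max}$. Put $U_0=\min\{u(A_{\min}),u(A_{\max})\}>0$ and
\begin{equation}\label{eq:C}
C=\lambda\sigma W_F\,(r\sigma+p+\gamma_{\max})\,|I|+\frac{2\Phi^aU}{U_0}.
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:reg} hold, and fix $S$, $\bm\beta\in\mathcal B_S$, and $K\ge2$. For each type $j$, let $E\jj$ be either
\begin{itemize}
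\item[(i)] $\frac12W\jj|I\jj|$, where $W\jj$ is any Lipschitz constant of $g\jj$ on $I\jj$, or
\item[(ii)] the constant $C\jj$ in~\eqref{eq:C}.
\end{itemize}
Then the output of \Overall\ satisfies
\[
R^\star-R(S,\hat{\bm y})\le\TOP(\bm w)+\TOP(\bm q)+\frac1{K-1}\sum_j\bigl(E\jj+\Gamma\jj\bigr).
\]
\end{theorem}

Option~(i) is Theorem~4.3 of IMS. Option~(ii) requires no information about the regularity of $g$.

Now multiply all masses by $N\ge1$ and leave the other data unchanged. Write $R_N(S,\bm y)$ and $R_N^\star$ for the profit and the optimum in this market. In the next theorem, $\Lambda$, $R^\star$, $\Gamma\jj$, and $C\jj$ refer to the base masses.

\begin{theorem}\label{thm:scale}
Let the base instance satisfy Assumption~\ref{as:reg}. For each type $j$, let $E\jj$ be either
\begin{itemize}
\item[(i)] $\frac12W\jj|I\jj|$, where $W\jj$ is a Lipschitz constant of $g\jj$ at the base masses for all $(S,\bm\beta)$ and all purchase costs $\bm 0\le\bm\eta'\le\bm\eta$, or
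\item[(ii)] the constant $C\jj$.
\end{itemize}
For $N\ge1$ and $K\ge2$, run \Overall\ on the scaled market with $S_N=\{\ell:2\eta_\ell\le N\gamma_\ell\Lambda\}$ and any $\bm\beta\in\mathcal B_{S_N}$. Then
\[
\frac{R_N(S_N,\hat{\bm y})}{R_N^\star}\ge
1-\frac{\sum_j(E\jj+\Gamma\jj)}{(K-1)R^\star}-\frac{2\TOP(\bm\eta)}{NR^\star}.
\]
\end{theorem}

IMS assume Lipschitz constants that are independent of $(S,\bm\beta)$ and nondecreasing in $\bm\eta$. Such constants satisfy~(i), so their Theorem~4.4 is the case of uniform $\bm\beta$. Appendix~\ref{app:proofs} proves the four results of this section.

\section{Numerical illustration}
\label{sec:num}

The constant~\eqref{eq:C} can be bounded by hand on the baseline instance of IMS (their Section~5.1 and Appendix~G). There $J=5$, $\sigma=1.5$, $p=1.8$, $\gamma_{\max}=0.93$, and $\eta_{\max}=4.84$. Every type has $\lambda=1$, $r=3$, $W_F=0.4$, and
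\[
U\le2.54,\qquad U_0\ge0.237,\qquad t_{\max}\le1.62,\qquad |I|\le1.31.
\]
Hence $C\le226$ and $\Gamma\le68$, so $\sum_j(C\jj+\Gamma\jj)\le1470$. With their Lipschitz constant, IMS report $3.1312\times10^7$ for the corresponding sum. The new bound is still conservative compared with the gaps that they observe.

\section{Conclusion}
\label{sec:concl}

The guarantee for \Overall\ follows from averaging two ad shares and averaging two assortments. A third average makes the grid error explicit. Apart from the exact assortment optimization in Lemma~\ref{lem:sweep}, these steps use little more than the linearity of flows in the offer, so they may be useful for other choice models.

\appendix

\bigskip\noindent
Appendix~\ref{app:alg} specifies the algorithm. Appendices~\ref{app:hard} and~\ref{app:proofs} prove the hardness result and the guarantees. Appendix~\ref{app:details} verifies the assortment subroutine.

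\section{Main solution algorithm}
\label{app:alg}

We restate the algorithm of IMS in a notation common to both modes. Ties may be broken arbitrarily. For a fixed type, each bracket of~\eqref{eq:H} leads to a program
\begin{equation}\label{eq:LP}
\max\{\phi(y):y\in\Delta,\ d(y)=0\}
\end{equation}
with the following data.

\begin{center}\small
\begin{tabular}{lll}
\toprule
& Ad program & Subscription program\\
\midrule
Defined for & $t\in I$ & $t\in I\cup\{\infty\}$ and $0<p\le U$\\
Objective $\phi$ & $P_ta-c^a$ & $(1-P_t)\lambda(p-\rho)-c^s$\\
Residual $d$ & $x-tu$ & $u-p$\\
Starting pair $(A^-,A^+)$ & $(A_{\min},A_{\max})$ & $(\emptyset,\text{ a maximizer of }u)$\\
Constants $(\Phi,D)$ & $(\Phi^a,D^a)$ & $(\Phi^s,D^s)$\\
Called \emph{interior} if & $t_{\min}<t<t_{\max}$ & $p<U$\\
\bottomrule
\end{tabular}
\end{center}

Both $\phi$ and $d$ are affine, and $\phi$ equals the corresponding bracket at every feasible point. From $0\le x\le1$, $0\le u\le U$, $0\le\rho\le\gamma_{\max}$, and $0\le c^m\le\eta_{\max}$, we get
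\begin{equation}\label{eq:spread}
\max_\Delta\phi-\min_\Delta\phi\le\Phi,\qquad\max_\Delta|d|\le D.
\end{equation}
An interior program has $d(A^-)<0<d(A^+)$. The others are \emph{boundary} programs. In them, $d\ge0$ throughout $\cA$ or $d\le0$ throughout $\cA$, and some assortment has $d=0$.

\paragraph{Algorithm \Solve.}
For a boundary program, return an assortment that maximizes $\phi$ subject to $d=0$. For an interior program, proceed as follows.
\begin{enumerate}
\item Store $\emptyset$, $A^-$, and $A^+$. Set $\mu^-=\Phi/d(A^-)$ and $\mu^+=\Phi/d(A^+)$. Let $\Theta=1/|d(A^-)|+1/d(A^+)$, and let $k$ be the least nonnegative integer with $2^k\ge(K-1)\Theta/2$.
\item Repeat $k$ times: set $\mu=(\mu^-+\mu^+)/2$ and store a maximizer $A$ of $\phi+\mu d$ over $\cA$. If $d(A)<0$, set $\mu^-=\mu$. If $d(A)>0$, set $\mu^+=\mu$. If $d(A)=0$, leave the loop.
\item Return a mixture of the stored assortments that maximizes $\phi$ subject to $d=0$.
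\end{enumerate}
The starting residuals are $(t_{\min}-t)u(A_{\min})$ and $(t_{\max}-t)u(A_{\max})$ for ads, and $-p$ and $U-p$ for subscriptions. Substituting them in step~1 gives exactly the intervals and iteration budgets in Section~A.4 of IMS. The maximizations over assortments are exact by Lemma~\ref{lem:sweep}.

\paragraph{Algorithm \Overall.}
Treat each type separately.
\begin{enumerate}
\item For $t\in T$, let $y_t$ be the output of \Solve\ on the ad program. Let $y_\infty=\emptyset$.
\item For $t\in T\cup\{\infty\}$, let $z_t$ be the output of \Solve\ on the subscription program if $0<p\le U$ and that output has positive value. Otherwise let $z_t=\emptyset$.
\item Return the pair $(y_t,z_t)$ with the largest $H(P_t;y_t,z_t)$.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:hard}}
\label{app:hard}

\begin{proof}
Deciding whether a graph $(V,\mathcal E)$ has vertex cover number $\tau\le k$ is NP-hard \citep{Karp}. After adding a disjoint triangle and raising $k$ by $2$, we may assume that $|\mathcal E|>\tau$.

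Take one family for each vertex. The types are the edges and the singletons $\{v\}$, viewed as subsets of $V$. Set
\[
\alpha\jj_v=\ind{v\in j},\quad u\jj_v=2,\quad\eta_v=\gamma_v=4,\quad
\lambda\jj=\kappa=p=1,\quad\sigma=3,\quad r\jj=0,
\]
and let ad tolerances be uniform on $[\frac12,1]$. Since $u=2x$, the argument of $\bar F$ in~\eqref{eq:shares} is at least $\frac32$ whenever its denominator is positive. So nobody selects ads, and type $j$ subscribes, paying $1$, exactly when $\sum_{v\in j}f_v^{(s,j)}\ge\frac12$. We show that the maximum profit is $|\mathcal E|-\tau$. This verifies Assumption~\ref{as:reg}, whose parts (a) and (c) are clear, and proves the theorem with $b=|\mathcal E|-k$.

Given a minimum cover $X$, buy $X$. Give each type $j$ that meets $X$ a subscription offer $\{v\}$ with $v\in j\cap X$, and leave all other offers empty. The revenue is $|\mathcal E|+\tau$ and the cost is $2\tau$.

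Conversely, fix any policy. Let $\xi_v$ be the largest $f_v^{(s,j)}$ among subscribing types, or $0$ if there are none. Family $v$ costs at least $4\xi_v$, whether bought or rented. Let $X=\{v:\xi_v\ge\frac14\}$. Every subscribing edge meets $X$, and type $\{v\}$ subscribes only if $\xi_v\ge\frac12$. Thus the payment of type $\{v\}$ minus the cost of family $v$ is at most $-\ind{v\in X}$. If $n$ edges miss $X$, the profit is therefore at most $|\mathcal E|-n-|X|$. Adding one endpoint of each missed edge to $X$ gives a cover, so $n+|X|\ge\tau$.
\end{proof}

\section{Proof of Lemmas~\ref{lem:share} and~\ref{lem:solve} and Theorems~\ref{thm:main} and~\ref{thm:scale}}
\label{app:proofs}

\subsection{Preliminary lemmas}

We need two more estimates. The second is used only for option~(ii).

\begin{lemma}\label{lem:proc}
Every policy satisfies $R(\bm y)\le G(\bm y)+\TOP(\bm w)$ and $G(\bm y)\le R(S,\bm y)+\TOP(\bm q)$.
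\end{lemma}

\begin{lemma}\label{lem:round}
For every $t\in I$, there is a $t'\in T$ with $g(t')\ge g(t)-C/(K-1)$.
\end{lemma}

\subsection{Proof of the lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:share}]
(a) Choose $t\in I$ with $y\in Y_t$, and let $P=P^a(y,z)$. By~\eqref{eq:shares}, $0\le P\le P_t$. If $u(z)<p$, let $z'=\emptyset$. Otherwise let $z'$ be a mixture of $z$ and $\emptyset$ with utility $p$. Then $z'\in Z$. Passing from $z$ to $z'$ increases no flow and preserves the indicator in $s$, so it does not decrease $H(P;y,\cdot)$. Since $H$ is affine in its first argument,
\[
G\jj(y,z)\le H(P;y,z')\le\max\bigl\{H(P_t;y,z'),\,H(0;y,z')\bigr\}\le\max\{g(t),g(\infty)\}.
\]
The last step uses $H(0;y,z')=H(0;\emptyset,z')-c^a(y)$ and $c^a\ge0$.

(b) If $u(y)>0$, then $t$ is finite, and $u(z)\le p$ gives $P^a(y,z)=P_t$. So equality holds. If $u(y)=0$, then $P^a(y,z)=0$ and $a(y)=0$, so $G\jj(y,z)-H(P_t;y,z)=P_t\,s(z)\ge0$.
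\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:solve}]
Let $y$ be any feasible point of the program~\eqref{eq:LP} for mode $m$. We claim that the output of \Solve\ has value at least $\phi(y)-\Gamma^m/(K-1)$. In a boundary program, $y$ is a mixture of assortments with $d=0$, so nothing is lost.

In an interior program, we maintain stored assortments $B^-,B^+$ with $d(B^-)<0<d(B^+)$ and
\begin{equation}\label{eq:inv}
\phi(B^-)+\mu^-d(B^-)\ge\phi(y),\qquad\phi(B^+)+\mu^+d(B^+)\ge\phi(y).
\end{equation}
Initially $B^\pm=A^\pm$ works by~\eqref{eq:spread}, because $\mu^\pm d(A^\pm)=\Phi$. The assortment $A$ found at a midpoint $\mu$ satisfies
\[
\phi(A)+\mu d(A)\ge\phi(y)+\mu d(y)=\phi(y).
\]
If $d(A)=0$, then $A$ itself proves the claim. Otherwise $A$ replaces whichever of $B^\pm$ has a residual of the same sign, and~\eqref{eq:inv} persists.

After $k$ steps, $\mu^+-\mu^-=2^{-k}\Phi\Theta\le2\Phi/(K-1)$. Choose $\theta\in(0,1)$ so that $y'=\theta B^-+(1-\theta)B^+$ has $d(y')=0$. Then
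\[
\delta:=\theta|d(B^-)|=(1-\theta)d(B^+)\le\min\{\theta,1-\theta\}D\le D/2.
\]
Averaging~\eqref{eq:inv} with weights $\theta$ and $1-\theta$ gives
\[
\phi(y)-\phi(y')\le(\mu^+-\mu^-)\,\delta\le\frac{\Phi D}{K-1}=\frac{\Gamma^m}{K-1}.
\]
The output is at least as good as $y'$, which proves the claim.

The claim covers the first bracket of~\eqref{eq:H} for finite $t$, and $Y_\infty$ is a single point. For $0<p\le U$, it also covers the second bracket, because $z_t$ is the better of the output and $\emptyset$. If $p=0$ or $p>U$, that bracket is zero throughout $Z$. Adding the two brackets gives the stated inequality. Finally, $(y_t,z_t)\in Y_t\times Z$ by construction, and $s(z_t)\ge0$ because either $z_t=\emptyset$ or $(1-P_t)s(z_t)>c^s(z_t)\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proc}]
We have $Q_\ell\le\Lambda M_\ell$ for all $\ell$, and $M_\ell\min_{m,j}\beta_\ell^{(m,j)}\le\bar M_\ell\le M_\ell$ for $\ell\in S$. In $R(\bm y)$, family $\ell$ costs $\min\{\eta_\ell M_\ell,\gamma_\ell Q_\ell\}\ge0$. Hence
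\begin{align*}
R(\bm y)-G(\bm y)&\le\sum_{\ell\in S}\eta_\ell\bar M_\ell+\sum_{\ell\notin S}(\gamma_\ell Q_\ell-\eta_\ell M_\ell)_+\le\sum_\ell w_\ell M_\ell,\\
G(\bm y)-R(S,\bm y)&=\sum_{\ell\in S}\eta_\ell(M_\ell-\bar M_\ell)\le\sum_\ell q_\ell M_\ell.
\end{align*}
Since $0\le M_\ell\le1$ and $\sum_\ell M_\ell\le\sum_{m,j,\ell}f_\ell^{(m,j)}\le2J$, we have $\sum_\ell v_\ell M_\ell\le\TOP(\bm v)$ for every $\bm v\ge\bm 0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We may assume $|I|>0$. Let $e$ be an endpoint of $I$ with $|e-t|\ge|I|/2$, and let $B\in\{A_{\min},A_{\max}\}$ be the singleton with ratio $e$. Let $t'$ be the first grid point on the segment from $t$ to $e$. Then $|t'-t|\le|I|/(K-1)$, so $t'=(1-\omega)t+\omega e$ with $\omega\in[0,1]$ and $\omega\le2/(K-1)$.

Let $(y,z)$ attain $g(t)$. Put $\theta=0$ if $u(y)=0$, and otherwise put
\[
\theta=\frac{\omega u(y)}{\omega u(y)+(1-\omega)u(B)}
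\le\frac{\omega u(y)}{\min\{u(y),u(B)\}}\le\frac{2U}{(K-1)U_0}.
\]
The offer $y'=(1-\theta)y+\theta B$ lies in $Y_{t'}$, because
\[
x(y')-t'u(y')=(e-t)\bigl[\theta(1-\omega)u(B)-(1-\theta)\omega u(y)\bigr]=0.
\]
By~\eqref{eq:spread} and then~\eqref{eq:H},
\[
g(t')\ge H(P_{t'};y',z)\ge H(P_{t'};y,z)-\theta\Phi^a
\ge g(t)-|P_{t'}-P_t|\,|a(y)-s(z)|-\theta\Phi^a.
\]
Here $|P_{t'}-P_t|\le\sigma W_F|I|/(K-1)$, and both $a(y)$ and $s(z)$ lie in $[-\lambda\gamma_{\max},\lambda(r\sigma+p)]$. The total loss is therefore at most $C/(K-1)$.
\end{proof}

\subsection{Proof of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix any policy $\bm y$ and any type. Let $(y,z)$ and $(\hat y,\hat z)$ be the type's offers under $\bm y$ and $\hat{\bm y}$. Lemma~\ref{lem:share}(a) gives a $t$ with $G\jj(y,z)\le g(t)$. There is a $t'\in T\cup\{\infty\}$ with $g(t)\le g(t')+E/(K-1)$: take $t'=t$ if $t=\infty$, and otherwise take the nearest grid point in option~(i) or the point from Lemma~\ref{lem:round} in option~(ii). Let $\hat t$ be the ratio selected by the algorithm. Lemma~\ref{lem:solve}, the choice of $\hat t$, and Lemma~\ref{lem:share}(b) give, in turn,
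\[
G\jj(y,z)-\frac{E+\Gamma}{K-1}\le H(P_{t'};y_{t'},z_{t'})\le H(P_{\hat t};\hat y,\hat z)\le G\jj(\hat y,\hat z).
\]
Sum over types, and apply Lemma~\ref{lem:proc} to $\bm y$ and to $\hat{\bm y}$:
\[
R(\bm y)-\TOP(\bm w)-\sum_j\frac{E\jj+\Gamma\jj}{K-1}\le G(\hat{\bm y})\le R(S,\hat{\bm y})+\TOP(\bm q).
\]
Taking the supremum over $\bm y$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scale}]
Apply Theorem~\ref{thm:main} to the scaled market. There $\bm q\le\bm\eta$, and $\bm w\le\bm\eta$ because $N\gamma_\ell\Lambda-\eta_\ell<\eta_\ell$ for $\ell\notin S_N$. The constants $\Gamma\jj$ and $C\jj$ are affine in $\lambda\jj$ with nonnegative coefficients, so they grow by a factor of at most $N$. By~\eqref{eq:H}, the function $g\jj$ for the data $(N\bm\lambda,\bm\eta)$ is $N$ times the one for $(\bm\lambda,\bm\eta/N)$. In option~(i) it is therefore $NW\jj$-Lipschitz. Thus
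\[
R_N^\star-R_N(S_N,\hat{\bm y})\le2\TOP(\bm\eta)+\frac N{K-1}\sum_j\bigl(E\jj+\Gamma\jj\bigr).
\]
Scaling multiplies revenue and rental costs in~\eqref{eq:profit} by $N$ and leaves purchase costs unchanged, so $R_N^\star\ge NR^\star>0$. Dividing by $R_N^\star$ completes the proof.
\end{proof}

\section{Algorithm details}
\label{app:details}

It remains to check the maximizations over assortments. Up to an additive constant, each objective has the form $\psi(A)=\sum_\ell\pi_\ell f_\ell(A)$ with real coefficients $\pi_\ell$. Write $\alpha(A)=\sum_{\ell\in A}\alpha_\ell$.

\begin{lemma}\label{lem:sweep}
A line sweep with $O(L^2)$ candidates maximizes $\psi$ exactly over $\cA$. For a boundary program, the same is true over $\{A\in\cA:d(A)=0\}$.
\end{lemma}

\begin{proof}
Each domain consists of the sets $A_0\cup X$ with $X\subseteq A_1$, where $A_0$ and $A_1$ are fixed disjoint sets, subject to a single condition $|X|=n$ or $|X|\le n$. This is clear for $\cA$. For a boundary program, change the sign of $d$ if necessary so that $\max_{\cA}d=0$. The function $(1+\alpha(A))d(A)$ is a constant plus an additive score $\sum_{\ell\in A}h_\ell$, so the zeros of $d$ are the maximizers of this score over $\cA$. Let $\bar h$ be the positive part of the $\kappa$th largest $h_\ell$. The maximizers have the stated form with $A_0=\{\ell:h_\ell>\bar h\}$, $A_1=\{\ell:h_\ell=\bar h\}$, and $n=\kappa-|A_0|$. The condition is $|X|=n$ if $\bar h>0$, and $|X|\le n$ otherwise.

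For every real $v$,
\begin{equation}\label{eq:lin}
\sum_{\ell\in A}\alpha_\ell(\pi_\ell-v)-v=(1+\alpha(A))(\psi(A)-v).
\end{equation}
The left side is maximized by letting $X$ index the $n$ largest terms in $A_1$, omitting the nonpositive ones if the condition is $|X|\le n$. This choice depends only on the order of the lines $v\mapsto\alpha_\ell(\pi_\ell-v)$ and the zero line. Their crossings cut $\mathbb R$ into $O(L^2)$ intervals. The sweep records a maximizer for each open interval and returns the recorded set with the largest $\psi$.

By continuity, each recorded set remains a maximizer on the closure of its interval. So one of them maximizes~\eqref{eq:lin} when $v$ is the optimal value of $\psi$. At that $v$ the maximum of the right side is $0$, and only optimal assortments attain it.
\end{proof}

The subscription boundary routine of IMS first absorbs $A_0$ into the no-item alternative. This shifts $v$ and multiplies all lines by one positive factor, so it is the same sweep. Their ad boundary routine also discards families of zero attraction, which affect neither $\psi$ nor $d$.

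\paragraph{Complexity.}
The running time is that of IMS. With incremental updates, a sweep takes $O(L^2\log L)$ time \citep{RSS}. For fixed model data, $\Theta=O(K)$ on the grid, so each call to \Solve\ uses $O(\log K)$ sweeps. Its last step is a planar convex hull computation \citep{And}. The total is $O(JKL^2)$ up to logarithmic factors.

\end{document}
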